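# Divergence of a Smoothing Newton Method by Fischer-Burmeister Function for Monotone Second-Order-Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Hayashi, Yamashita and Fukushima combined smoothing with regularization to solve every monotone second-order cone complementarity problem (SOCCP) whose solution set is nonempty and bounded. Sagara proposed a variant that uses the Fischer-Burmeister function and no regularization, and proved its global convergence under the uniform Cartesian P-property and a growth condition. We show that this theorem does not extend to the monotone class. For every product of second-order cones of total dimension at least three, we give an explicit SOCCP with a unique, nondegenerate solution. Its mapping is a bounded, Lipschitz, real-analytic gradient with positive definite Jacobian. For every choice of the constants of the method and every admissible update of the smoothing parameter, the iterates tend to infinity from a nonempty open set of starting points, and the residual stays away from zero. We also show that changing one inequality in the line search restores global convergence on the whole class, still without regularization.

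## 1. Introduction

We study the second-order cone complementarity problem (SOCCP) of finding $(x,y)\in R^n\times R^n$ with

$$x\in\mathcal K,\qquad y\in\mathcal K,\qquad \langle x,y\rangle=0,\qquad y=f(x). \tag{1.1}$$

Here $f:R^n\to R^n$ is continuously differentiable, and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, where $\mathcal K^{l}=\{(z_1,z_2)\in R\times R^{l-1}\mid \|z_2\|\le z_1\}$.

Smoothing functions for (1.1) were constructed by Fukushima, Luo and Tseng [8]. Hayashi, Yamashita and Fukushima [9] applied Newton's method to a smoothed natural residual, with $f(x)$ replaced by $f(x)+\varepsilon x$. Their method converges globally whenever

**(H)** $f$ is monotone, and the solution set of (1.1) is nonempty and bounded.

Sagara [14] kept the outer and inner loops of [9], used the smoothed Fischer-Burmeister function, and omitted the term $\varepsilon x$. This approach is also developed in [12, 13]. The Newton equations remain solvable under (H), and the quadratic convergence theorem [14, Theorem 5.2] is stated under (H) and a nonsingularity assumption. The global theorem [14, Theorem 5.1], however, requires the uniform Cartesian P-property and a growth condition called Condition A. These make the merit function level-bounded. It is natural to ask whether (H) alone suffices.

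It is well known that the Fischer-Burmeister merit function need not be level-bounded under (H). Besides regularization, the remedies include penalty terms [3] and keeping the iterates near a path [10]; see [4] for a recent path-following method for linear conic programs. An unbounded level set does not by itself make the method fail, and the Appendix shows that it never does so for affine $f$. We know of no earlier example satisfying (H) in which the iterates actually escape. The classical failure of damped Newton methods for equations is convergence to a point with a singular Jacobian [2], which cannot occur here for a fixed positive smoothing parameter. Convex counterexamples for minimization algorithms are given in [1, 11].

We answer the question negatively. For each $\mathcal K$ with $n\ge3$, we construct one mapping satisfying (H) on which the method diverges from an open set of starting points, for every choice of its constants (Theorem 4.1). The same holds for the smoothed natural residual without regularization (Corollary 4.1). We then prove that, under (H), an inner loop can diverge only if its residual vectors have infinite total variation. This leads to a line search for which (H) is sufficient (Theorem 5.1).

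Section 2 recalls the method and a useful form of its Newton equation. Section 3 constructs the example and computes its Newton direction. Section 4 proves divergence, and Section 5 treats the modified algorithm. All statements concern exact arithmetic.

We write $f'$ for the Jacobian of $f$. For positive quantities, $\alpha\asymp\beta$ means that $\alpha=O(\beta)$ and $\beta=O(\alpha)$.

## 2. Some Preliminaries

### 2.1 Jordan algebra

On one cone, the Jordan product is $x\cdot y=(x^Ty,\ y_1x_2+x_1y_2)$, with identity $(1,0,\dots,0)$. On $\mathcal K$ it is taken blockwise, and its identity is denoted by $e$. Put $L_xy=x\cdot y$. Let $\lambda(x)$ be the smallest spectral value of $x$, that is, the minimum of $x_1-\|x_2\|$ over the blocks. We use the following standard facts [7, 8].

**Property 2.1**

1. $L_x$ is symmetric and $L_x\succeq\lambda(x)I$. Also $\lambda(x+y)\ge\lambda(x)+\lambda(y)$ and $|\lambda(x)|\le\sqrt2\|x\|$.
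2. $\mathcal K$ is self-dual and is the set of squares.
3. If $U\in\operatorname{int}\mathcal K$ and $U^2-x^2\in\operatorname{int}\mathcal K$, then $U-x\in\operatorname{int}\mathcal K$.
4. If $b\in\mathcal K$ and $g\in R^n$, then $2g\cdot(g\cdot b)-g^2\cdot b\in\mathcal K$.

### 2.2 The smoothing function and the Newton equation

For $t\ge0$ and $z=(x,y)$, let

$$\phi_t(x,y)=x+y-(x^2+y^2+2t^2e)^{1/2},\qquad H_t(z)=\begin{pmatrix}\phi_t(x,y)\\ f(x)-y\end{pmatrix}.$$

The zeros of $H_0$ are the solutions of (1.1). If $t>0$ and $f$ is monotone, then $H_t$ is continuously differentiable and $H_t'(z)$ is nonsingular for all $z$ [8], [14, Propositions 3.1 and 3.2]. The Newton direction $d=(\dot x,\dot y)$ is then defined by

$$H_t(z)+H_t'(z)d=0. \tag{2.1}$$

At a given point we use the notation

$$r=\phi_t(x,y),\qquad s=f(x)-y,\qquad a=y-r,\qquad b=x-r,$$

$$\dot a=\dot y+r,\qquad \dot b=\dot x+r,\qquad x^+=x+\dot x=b+\dot b,\qquad y^+=y+\dot y=a+\dot a.$$

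**Lemma 2.1** *Let $f$ be monotone and $t>0$. Then $a,b\in\operatorname{int}\mathcal K$, and*

$$a\cdot b=\tfrac12r^2+t^2e,\qquad a\cdot\dot b+b\cdot\dot a=-r^2, \tag{2.2}$$

$$a\cdot x^++b\cdot y^+=2t^2e,\qquad y^+=f(x)+f'(x)\dot x. \tag{2.3}$$

**Proof.** Let $U=(x^2+y^2+2t^2e)^{1/2}$. Then $a=U-x$ and $b=U-y$ are interior by Property 2.1. Substituting $U=a+b+r$, $x=b+r$ and $y=a+r$ into $U^2=x^2+y^2+2t^2e$ gives the first identity of (2.2). By (2.1), the derivative of $r$ along $d$ is $-r$, so differentiating the first identity gives the second. Together they give the first identity of (2.3). The last identity is the second block row of (2.1). q.e.d.

**Lemma 2.2** *Let $f$ be monotone, $\|y\|\le1$, $0\le t\le T$ and $\lambda=\lambda(x)\ge3$. Then $\phi_t(x,y)=y+O(1/\lambda)$. If $t>0$, then*

$$\|y^+\|=O\left(\lambda^{-1}+\lambda^{-2}\|x^+\|\right).$$

*The constants depend only on $T$ and $\mathcal K$.*

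**Proof.** We have $(U+x)\cdot a=y^2+2t^2e$ and $\lambda(U+x)\ge\lambda$. Hence $a=O(1/\lambda)$, which is the first assertion. For $t>0$, the identity $b=x-y+a$ gives $\lambda(b)\ge\lambda-\sqrt2\ge\lambda/2$. Now use $y^+=L_b^{-1}(2t^2e-a\cdot x^+)$. q.e.d.

### 2.3 The method with an outside parameter

**Algorithm 2.1** [14, Algorithm 5.1]

**Step 0.** Choose $\eta,\rho\in(0,1)$, $\sigma\in(0,1/2)$, $\beta_0>0$ and $z^{(0)}\in R^{2n}$. Put $t_0=\|H_0(z^{(0)})\|$ and $k=0$.

**Step 1.** Stop if $H_0(z^{(k)})=0$. Otherwise put $z=z^{(k)}$ and $t=t_k$.

**Step 2** (inner loop).

- **Step 2.1.** Solve (2.1) for $d$.
- **Step 2.2.** If $\|H_t(z+d)\|\le\beta_k$, put $z^{(k+1)}=z+d$ and go to Step 3.
- **Step 2.3.** Replace $z$ by $z+\tau d$, where $\tau$ is the first of the trial values $1,\rho,\rho^2,\dots$ such that
$$\|H_t(z+\tau d)\|^2\le(1-2\sigma\tau)\|H_t(z)\|^2. \tag{2.4}$$
- **Step 2.4.** If $\|H_t(z)\|\le\beta_k$, put $z^{(k+1)}=z$ and go to Step 3. Otherwise return to Step 2.1.

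**Step 3.** Put $\beta_{k+1}=\beta_0\eta^{k+1}$ and choose $0<t_{k+1}\le t_0\eta^{k+1}$. Increase $k$ by one and return to Step 1.

In [14], a particular $t_{k+1}$ is chosen by means of a Jacobian consistency estimate. We allow any value in the stated range. The inner loop of [14] is printed as starting from $z^{(0)}$, which we read as $z^{(k)}$. The failure proved in Section 4 occurs under either reading.

## 3. An example and its properties

### 3.1 Construction

Let $n\ge3$. If $m=1$, put $c_1=\frac12(1,1,0,\dots,0)$. If $m\ge2$, let $c_1$ equal $e$ in the first block and zero in the other blocks. Put $c_2=e-c_1$. In both cases $c_1,c_2\in\mathcal K$, and

$$\langle c_1,c_2\rangle=0,\qquad \|c_i\|^2\ge\tfrac12,\qquad \lambda(\alpha c_1+\beta c_2)=\min\{\alpha,\beta\}.$$

Take an orthonormal basis $e_1,\dots,e_{n-2}$ of $\{c_1,c_2\}^\perp$. Define linear functions $p,q,u,v$ and $w=(w_1,\dots,w_{n-2})$ of $x$ by

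$$x=\frac p3\,c_1+q\,c_2+\sum_iw_ie_i,\qquad u=\frac{p+q}2,\qquad v=\frac{p-q}2.$$

For $\mathcal K=\mathcal K^3$, one may take $u=2x_1+x_2$, $v=x_1+2x_2$ and $w_1=x_3$.

Put $\nu(\xi)=\sqrt{1+\xi^2}$ and $\chi(\xi)=\nu'(\xi)=\xi/\nu(\xi)$. Let $P$ and $Q$ vanish at $0$ together with their first derivatives, and let

$$P''=\nu^{-1.01},\qquad Q''=\nu^{-5/4}.$$

Then $|P'|<101$ and $|Q'|<5$. Finally, let

$$M=10^6n,\qquad \omega=\frac{9\pi}{4\log(5/4)}=31.67\ldots,$$

$$\vartheta(\xi)=\omega\log\frac{\log(M^4+\xi^2)}{\log(M^4+1)},\qquad S(\xi)=\sin\vartheta(\xi).$$

**Definition 3.1** *With $h=u+\nu(v)$ and $\zeta=w_1-S(h)$, let*

$$G(x)=200\,\nu(v)+P(h)+Q(u)+M\nu(\zeta)+\sum_{i\ge2}\nu(w_i),\qquad f=\nabla G. \tag{3.1}$$

The function $h$ is a smoothed maximum:

$$\max\{p,q\}\le h\le\max\{p,q\}+1. \tag{3.2}$$

The first three terms of $G$ will make each step raise the smaller of $p,q$ far above the larger one. The fourth term makes the residual vary slowly along the Newton ray. As a result, backtracking stops just below the current residual, and the total decrease over all steps is small.

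In Sections 3 and 4, $f$ always denotes the mapping (3.1).

**Proposition 3.1** *The mapping $f$ is real-analytic, bounded and Lipschitz, and $f'(x)$ is symmetric positive definite for every $x$. Problem (1.1) has the unique solution $z^*=(0,f(0))$. Moreover, $f(0)\in\operatorname{int}\mathcal K$, and $H_0$ is differentiable at $z^*$ with a nonsingular Jacobian.*

**Proof.** Analyticity is clear. Differentiation gives

$$|\vartheta'(\xi)|\le\frac{2\omega}{\sqrt{M^4+\xi^2}},\qquad |\vartheta''(\xi)|\le\frac{6\omega}{M^4+\xi^2}.$$

Thus $|S''(\xi)|\le5000/(M^4+\xi^2)$. Since $(M^4+\xi^2)^{0.495}\ge M^{1.98}\ge10^4M$, we obtain

$$M|S'|\le1,\qquad M|S''|\le\tfrac12P''\quad\text{on }R. \tag{3.3}$$

We have $\nabla h=\nabla u+\chi(v)\nabla v$ and $\nabla\zeta=e_1-S'(h)\nabla h$. Using $\nu(v)=h-u$, we find

$$f=(200+P'(h))\nabla h-(200-Q'(u))\nabla u+M\chi(\zeta)\nabla\zeta+\sum_{i\ge2}\chi(w_i)e_i \tag{3.4}$$

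and

$$\begin{aligned}f'={}&\alpha_1\nabla h\nabla h^T+Q''(u)\nabla u\nabla u^T+M\chi'(\zeta)\nabla\zeta\nabla\zeta^T\\&+\sum_{i\ge2}\chi'(w_i)e_ie_i^T+\alpha_2\chi'(v)\nabla v\nabla v^T.\end{aligned} \tag{3.5}$$

By (3.3), the coefficients satisfy

$$\alpha_1=P''(h)-M\chi(\zeta)S''(h)\in\left[\tfrac12P''(h),\tfrac32P''(h)\right],$$

$$\alpha_2=200+P'(h)-M\chi(\zeta)S'(h)\in[98,302].$$

Hence $f$ and $f'$ are bounded. All coefficients in (3.5) are positive, and $\nabla u,\nabla v,\nabla\zeta,e_2,\dots,e_{n-2}$ span $R^n$. So $f'$ is positive definite.

At $x=0$ we have $h=1$, $\zeta=0$ and $\nabla h=\nabla u$. Therefore

$$f(0)=P'(1)\nabla u=\frac{P'(1)}2\left(\frac{3c_1}{\|c_1\|^2}+\frac{c_2}{\|c_2\|^2}\right)\in\operatorname{int}\mathcal K.$$

Thus $z^*$ is a solution, and it is unique by strict monotonicity. The partial Jacobians of $\phi_0$ at $z^*$ with respect to $x$ and $y$ are $I$ and $0$. This proves the last assertion. q.e.d.

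**Remark 3.1** Condition A of [14] restricts only sequences along which $f$ is unbounded, so it holds here. By strict monotonicity, for $x\ne x'$ some block of $x-x'$ has a positive inner product with the same block of $f(x)-f(x')$. Thus the only hypothesis of [14, Theorem 5.1] that fails is the *uniformity* of the constant in the Cartesian P-property.

We shall measure the residual by a quantity that does not depend on $t$:

$$E(z)=\left(\|y\|^2+\|f(x)-y\|^2\right)^{1/2}.$$

The vectors $\nabla h$ and $\nabla u$ are convex combinations of $\nabla p$ and $\nabla q$, whose norms are at most $3\sqrt2$. By (3.3) and (3.4), $f-M\chi(\zeta)e_1$ is therefore orthogonal to $e_1$ and has norm at most $2200+n$. Hence, for $\|y\|\le1$,

$$M|\chi(\zeta)|-1\le\|f(x)-y\|\le E(z)\le M\left(|\chi(\zeta)|+0.001\right). \tag{3.6}$$

If also $0\le t\le M$ and $\lambda(x)\ge3$, Lemma 2.2 gives

$$\|H_t(z)\|=E(z)+O(1/\lambda(x)). \tag{3.7}$$

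### 3.2 The Newton direction

Let $Z$ be the set of points $z=(x,y)$ with $h>1$ that satisfy

- **(a)** $h^{4/5}\le\min\{p,q\}\le h/2$,
- **(b)** $\operatorname{dist}(\vartheta(h),\ \pi/4+2\pi\mathbb Z)\le0.1$,
- **(c)** $\|w\|\le0.01$ and $\|y\|\le1$,
- **(d)** $0.56M\le E(z)\le0.59M$.

Until the end of Section 4, asymptotic notation refers to $h\to\infty$. It is uniform in $z\in Z$ and $t\in(0,M]$, and its constants depend only on $\mathcal K$, $\rho$ and $\sigma$. A dot denotes the derivative along the Newton direction; for example, $\dot h=\langle\nabla h,\dot x\rangle$.

**Lemma 3.1** *Let $z\in Z$ with $p>q$, and let $0<t\le M$. If $h$ is sufficiently large, then*

$$-\dot p\asymp h^{1.01},\qquad \dot q\asymp h^{5/4},\qquad \dot w_1<0,\qquad \|\dot w\|=O(h^{0.01}),\qquad \|y^+\|\le1.$$

*If $q>p$, the same holds with $p$ and $q$ exchanged.*

**Proof.** Let $p>q$. By (a), (c) and (3.2),

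$$u\asymp h,\qquad v\asymp h,\qquad \|x\|=O(h),\qquad \lambda(x)\ge h^{4/5}/4,\qquad |\zeta|\le1.01.$$

Also $\nabla h=\nabla p+O(h^{-2})$ and $\nabla\zeta=e_1+O(h^{-1})$. Thus the vectors

$$\nabla h,\ \nabla u,\ \nabla\zeta,\ e_2,\dots,e_{n-2} \tag{3.8}$$

converge to a fixed basis of $R^n$. It follows from (3.5) that $\|f'(x)^{-1}\|=O(h^{5/4})$. By (2.3), the boundedness of $f$ and Lemma 2.2,

$$\|\dot x\|=O\left(h^{5/4}(1+\|y^+\|)\right),\qquad \|y^+\|=O\left(h^{-3/5}+h^{-8/5}\|\dot x\|\right).$$

Since $5/4<8/5$, these estimates give $\dot x=O(h^{5/4})$ and $y^+=o(1)$.

Now insert (3.4) and (3.5) into $f+f'\dot x=y^+$. The last term of (3.5) contributes $o(1)$, because $\chi'(v)=O(h^{-3})$. Comparing coefficients in the basis (3.8), we get

$$\alpha_1\dot h=-(200+P'(h))+o(1),\qquad Q''(u)\dot u=200-Q'(u)+o(1),$$

$$\dot\zeta=O(1),\qquad \dot w_i=O(1)\quad(i\ge2).$$

Hence $-\dot h\asymp h^{1.01}$ and $\dot u\asymp h^{5/4}$. The assertions on $\dot p=\dot h+o(1)$ and $\dot q=2\dot u-\dot p$ follow.

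Finally, (b) gives $\cos\vartheta(h)>0.6$, so $S'(h)\asymp1/(h\log h)$. Since $\dot w_1=\dot\zeta+S'(h)\dot h$, we obtain $-\dot w_1\asymp h^{0.01}/\log h$.

If $q>p$, then $-v\asymp h$ and $\nabla h=\nabla q+O(h^{-2})$, and the same argument applies. q.e.d.

## 4. Divergence for every update of the outside parameter

We first analyze one line search.

**Proposition 4.1** *Let $z\in Z$ and $0<t\le M$, and let $h$ be sufficiently large. Then $\|H_t(z+d)\|\ge h$. The point $z'=(x',y')$ produced by Step 2.3 satisfies (a), (b) and $\|y'\|\le1$, and*

$$h(x')\ge h^{6/5},\qquad w(x')=w+O(h^{-0.01}),\qquad E(z')=E(z)+O(1/\log h). \tag{4.1}$$

**Proof.** We treat $p>q$. In the other case, exchange $p$ with $q$ and $c_1$ with $c_2$; the factor $1/3$ in the coordinates affects only constants.

Write $z(\tau)=z+\tau d$, and let $p(\tau),h(\tau),\dots$ denote values at this point. By Lemma 3.1,

$$\|y(\tau)\|=\|(1-\tau)y+\tau y^+\|\le1,\qquad w_1(\tau)\le0.01\qquad(0\le\tau\le1). \tag{4.2}$$

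By (d) and (3.7),

$$0.56M-o(1)\le\|H_t(z)\|\le0.59M+o(1). \tag{4.3}$$

*The full step.* Lemma 2.1 gives $x(1)-\phi_t(z(1))\in\mathcal K$. Therefore

$$\langle\phi_t(z(1)),c_1\rangle\le\langle x(1),c_1\rangle=\tfrac13(p+\dot p)\|c_1\|^2.$$

Since $-(p+\dot p)\asymp h^{1.01}$, we have $\|H_t(z+d)\|\ge h$.

*The phase along the ray.* Let $\tau=h^{-\gamma}$ with $0\le\gamma\le0.1$. By Lemma 3.1, $q(\tau)\asymp h^{5/4-\gamma}$ and $p(\tau)\le p\le h$. So (3.2) gives

$$h(\tau)\asymp h^{5/4-\gamma}. \tag{4.4}$$

By (b), $\vartheta(h)=2\pi N+\pi/4+\delta$ with $N\in\mathbb Z$ and $|\delta|\le0.1$. Put $\psi(\tau)=\vartheta(h(\tau))-2\pi(N+1)$, so that $S(h(\tau))=\sin\psi(\tau)$. We have

$$\vartheta(\xi)=\omega\log\log\xi+\text{const}+O(1/\xi)\quad(\xi\to\infty),\qquad \omega\log(5/4)=9\pi/4.$$

Hence (4.4) yields

$$\psi(\tau)=\frac\pi2+\delta+\omega\log\left(1-\frac{4\gamma}5\right)+O(1/\log h). \tag{4.5}$$

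At consecutive trial values, $\gamma$ changes by $\log(1/\rho)/\log h$, so $\psi$ changes by $O(1/\log h)$. Moreover, $\psi(1)>1.4$, and $\psi<0.4$ for $0.05\le\gamma\le0.1$. Thus there is a first trial value $\bar\tau$ with $\psi(\bar\tau)\le\pi/4-0.09$, and it lies in the range where (4.5) holds. Every trial value $\tau\ge\bar\tau$ satisfies

$$\pi/4-0.1\le\psi(\tau)\le\pi/2+0.11. \tag{4.6}$$

We divide these trial values into two cases.

*Case 1: $\psi(\tau)>\pi/4+0.1$.* By (4.6), $\sin\psi(\tau)>0.774$. Then (4.2) gives $-\zeta(\tau)>0.764$. Since $\chi(0.764)>0.607$, we get from (3.6) that

$$\|H_t(z(\tau))\|\ge\|f(x(\tau))-y(\tau)\|>0.6M.$$

By (4.3), this trial value is rejected.

*Case 2: $|\psi(\tau)-\pi/4|\le0.1$.* By (4.5), the number $-\omega\log(1-4\gamma/5)$ lies in $[0.58,0.99]$. This increasing function of $\gamma$ is below $0.52$ at $\gamma=0.02$ and above $1.02$ at $\gamma=0.04$. Hence both $\tau$ and $\tau/\rho$ belong to

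$$I=[h^{-0.04},\ h^{-0.02}/\rho].$$

For every $\tau\in I$, Lemma 3.1 and (4.4) give

$$\begin{gathered}p(\tau)=h+O(h^{0.99}),\qquad h^{6/5}\le h(\tau)=O(h^{1.23}),\\ w(\tau)=w+O(h^{-0.01}),\qquad y(\tau)=y+O(h^{-0.02}).\end{gathered} \tag{4.7}$$

Now $p(\tau)<q(\tau)$, and $\frac45\cdot1.23<1$. So $z(\tau)$ satisfies (a). Also $\lambda(x(\tau))\asymp h$, and (3.7) gives

$$\|H_t(z(\tau))\|=E(z(\tau))+O(1/h)\qquad(\tau\in I). \tag{4.8}$$

*The accepted step.* The value $\bar\tau$ belongs to Case 2, and $0.63<\sin\psi(\bar\tau)<0.641$. By (c) and (4.7), $|\zeta(\bar\tau)|<0.652$. Since $\chi(0.652)<0.547$, (3.6) and (4.8) give $\|H_t(z(\bar\tau))\|\le0.55M$. As $\bar\tau=o(1)$, (4.3) shows that $\bar\tau$ satisfies (2.4).

The accepted value $\tau_*$ is therefore at least $\bar\tau$. It cannot belong to Case 1, so it belongs to Case 2. Together with (4.2) and (4.7), this proves every assertion except the estimate for $E$.

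*The change of the residual.* The value $\tau_*$ was accepted, and the preceding trial value $\tau_*/\rho\in I$ was rejected. By (2.4), (3.7) and (4.8),

$$E(z(\tau_*))\le E(z)+O(h^{-4/5}),\qquad E(z(\tau_*/\rho))\ge E(z)-O(h^{-0.02}). \tag{4.9}$$

For $\tau\in I$ we have $\nabla h(x(\tau))=\nabla q+O(h^{-2})$. Furthermore, $P'(h(\tau))$ and $Q'(u(\tau))$ are within $O(h^{-0.01})$ of their limits at $+\infty$. Thus (3.4) and (4.7) give

$$f(x(\tau))=\bar f+M\chi\big(w_1-\sin\psi(\tau)\big)e_1+O(h^{-0.01}),$$

where $\bar f$ does not depend on $\tau$. Since $\psi(\tau_*/\rho)-\psi(\tau_*)=O(1/\log h)$, we conclude that

$$E(z(\tau_*/\rho))-E(z(\tau_*))=O(1/\log h).$$

With (4.9), this proves the last estimate in (4.1). q.e.d.

For $R>1$, let $\Omega_R$ be the open subset of $R^{2n}$ defined by

$$h>R,\qquad h^{4/5}<\min\{p,q\}<h/2,$$

$$\operatorname{dist}(\vartheta(h),\pi/4+2\pi\mathbb Z)<0.005,\qquad \|w\|<0.005,\qquad \|y\|<1.$$

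At $x=\mu e$ we have $p=3\mu$, $q=\mu$ and $w=0$. Since $\vartheta$ is continuous and tends to infinity, $\Omega_R$ contains $(\mu e,0)$ for an unbounded set of values of $\mu$. In particular, it is nonempty.

**Theorem 4.1** *Let $n\ge3$ and let $f$ be given by (3.1). For any $\eta,\rho\in(0,1)$, $\sigma\in(0,1/2)$ and $\beta_0>0$, there is $R>1$ with the following property. Start Algorithm 2.1 at any $z_0\in\Omega_R$, with any choice of the smoothing parameters in Step 3. Then it takes infinitely many Newton steps, and the successive points $z_j=(x_j,y_j)$ satisfy*

$$h(x_j)\ge R^{(6/5)^j},\qquad \|H_t(z_j)\|\ge M/2\quad\text{for all }t\in[0,M].$$

*In particular, $\|x_j\|\to\infty$, and one of the inner loops never terminates.*

**Proof.** At $z_0$ we have $0.697<-\zeta<0.718$. By (3.6),

$$0.57M<E(z_0)<0.585M.$$

Hence $z_0\in Z$. For large $R$, (3.7) gives $0<t_0\le M$, so all smoothing parameters lie in $(0,M]$. Take $R>\beta_0$ so large that Proposition 4.1 applies whenever $h\ge R$.

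Suppose that $z_i\in Z$ and $h(x_i)\ge R^{(6/5)^i}$ for all $i\le j$. By (d) and (3.7), $\|H_t(z_j)\|\ge M/2$ for $0\le t\le M$, so the algorithm does not stop at $z_j$. By Proposition 4.1, the full step from each of these points has residual at least $R>\beta_0$, and the test in Step 2.2 fails. Thus $z_1,\dots,z_{j+1}$ all come from Step 2.3.

By Proposition 4.1, the point $z_{j+1}$ satisfies (a), (b), $\|y_{j+1}\|\le1$ and the required lower bound on $h$. Summing (4.1), we obtain

$$\|w(x_{j+1})-w(x_0)\|\le C\sum_{i\ge0}R^{-0.01(6/5)^i},\qquad |E(z_{j+1})-E(z_0)|\le\frac{C}{\log R}\sum_{i\ge0}(5/6)^i,$$

where $C$ is independent of $j$ and $R$. Both bounds tend to zero as $R\to\infty$. Choose $R$ so that both are below $0.005$. Then (c) and (d) hold at $z_{j+1}$, and the induction is complete.

Finally, no inner loop with $\beta_k<M/2$ can terminate. q.e.d.

The failure is not peculiar to the Fischer-Burmeister function.

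**Corollary 4.1** *Theorem 4.1 remains true if $\phi_t$ is replaced by the smoothed natural residual*

$$\tfrac12\left(x+y-\left((x-y)^2+4t^2e\right)^{1/2}\right).$$

**Proof.** Let $W$ be the square root in this formula. For $t>0$, the vectors $a=\frac12(W-(x-y))$ and $b=\frac12(W+(x-y))$ are interior by Property 2.1, and $a\cdot b=t^2e$. The Newton matrix is nonsingular for monotone $f$ [8]. Differentiation gives $a\cdot\dot b+b\cdot\dot a=0$, so (2.3) holds.

Under the assumptions of Lemma 2.2, we again have $\lambda(b)\ge\lambda/2$. Hence $a=t^2L_b^{-1}e=O(1/\lambda)$, also for $t=0$, and Lemma 2.2 holds. Lemma 3.1, Proposition 4.1 and Theorem 4.1 use the smoothing function only through (2.3), Lemma 2.2 and the inclusion $b\in\mathcal K$. q.e.d.

## 5. A modified algorithm and its Properties

### 5.1 Algorithm

From now on, $f$ is any continuously differentiable mapping satisfying (H).

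In the example, the norm of the residual barely changes. The residual vector, however, jumps at every step, because $\nabla h$ alternates between values near $\nabla p$ and $\nabla q$. The test (2.4) cannot detect this. We therefore compare the new residual vector with its linear prediction. The same difference is used for step size control in [5].

**Algorithm 5.1** This is Algorithm 2.1 with (2.4) replaced by

$$\|H_t(z+\tau d)-(1-\tau)H_t(z)\|\le(1-2\sigma)\tau\|H_t(z)\|. \tag{5.1}$$

The test uses the same function values as (2.4). It implies

$$\|H_t(z+\tau d)\|\le(1-2\sigma\tau)\|H_t(z)\|, \tag{5.2}$$

and hence (2.4). It also implies

$$\|H_t(z+\tau d)-H_t(z)\|\le2\tau\|H_t(z)\|\le\frac{\|H_t(z)\|-\|H_t(z+\tau d)\|}{\sigma}. \tag{5.3}$$

### 5.2 Convergence

For a continuous monotone $f$, a nonempty bounded solution set implies that $f(x)\in\operatorname{int}\mathcal K$ for some $x\in\mathcal K$ [6, Theorem 2.4.4]. By continuity, we can fix $x^\circ\in\operatorname{int}\mathcal K$ with $y^\circ=f(x^\circ)\in\operatorname{int}\mathcal K$. In the notation of Section 2.2, define

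$$V(z)=\langle x,y^\circ\rangle+\langle y,x^\circ\rangle,\qquad \Gamma_t(z)=\langle x,r+s\rangle+\langle y,r\rangle.$$

**Lemma 5.1** *There is $c>0$ with the following property. For every $L>0$ there is a constant $C_L$ such that*

$$V(z)\ge c\|z\|-C_L,\qquad \Gamma_t(z)\ge c\|z\|-C_L$$

*whenever $0<t\le L$ and $\|H_t(z)\|\le L$.*

**Proof.** Since $x^\circ$ and $y^\circ$ are interior, there is $c>0$ such that

$$\langle b,y^\circ\rangle+\langle a,x^\circ\rangle\ge c\|(b,a)\|\quad\text{for all }a,b\in\mathcal K.$$

As $z=(b+r,a+r)$, the first inequality follows.

By (2.2), $\langle a,b\rangle=\frac12\|r\|^2+mt^2$, which is bounded in terms of $L$. Expansion and monotonicity give

$$\Gamma_t(z)+\langle a,b\rangle-\|r\|^2=\langle x,f(x)\rangle\ge V(z)+\langle s,x^\circ\rangle-\langle x^\circ,y^\circ\rangle.$$

The second inequality follows after enlarging $C_L$. q.e.d.

The next proof adapts an argument used to show that Newton directions exist in [8, 15].

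**Lemma 5.2** *For $t>0$, the Newton direction satisfies*

$$\langle\dot a,\dot b\rangle\le\|r\|^2,\qquad \langle\dot x,r+s\rangle+\langle\dot y,r\rangle\le0.$$

**Proof.** Put $g=L_a^{-1}\dot a$. Taking the inner product of the second identity in (2.2) with $g$ gives

$$\langle\dot a,\dot b\rangle=-\langle g,r^2\rangle-\langle a\cdot g,b\cdot g\rangle.$$

By Property 2.1,

$$2\langle a\cdot g,b\cdot g\rangle-\langle a\cdot b,g^2\rangle=\langle a,\ 2g\cdot(g\cdot b)-g^2\cdot b\rangle\ge0.$$

Also $\langle a\cdot b,g^2\rangle\ge\frac12\langle r^2,g^2\rangle$ by (2.2). Consequently,

$$\langle\dot a,\dot b\rangle\le-\langle r^2,g\rangle-\tfrac14\langle r^2,g^2\rangle=\|r\|^2-\tfrac14\langle r^2,(g+2e)^2\rangle\le\|r\|^2.$$

Next, $\dot y=s+f'(x)\dot x$, so monotonicity gives $\langle\dot x,s\rangle\le\langle\dot x,\dot y\rangle$. Hence

$$\langle\dot x,r+s\rangle+\langle\dot y,r\rangle\le\langle\dot x,\dot y\rangle+\langle\dot x+\dot y,r\rangle=\langle\dot a,\dot b\rangle-\|r\|^2\le0.$$

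q.e.d.

**Proposition 5.1** *Assume (H) and fix $t>0$. Let $z_{j+1}=z_j+\tau_jd_j$, where $d_j$ is the Newton direction at $z_j$ and $\tau_j\ge0$. If*

$$\sum_j\|H_t(z_{j+1})-H_t(z_j)\|<\infty,$$

*then $\{z_j\}$ is bounded.*

**Proof.** Denote the terms of the series by $\varepsilon_j$, and write $H_t(z_j)=(r_j,s_j)$. By Lemma 5.2,

$$\begin{aligned}\Gamma_t(z_{j+1})&\le\langle x_{j+1},r_j+s_j\rangle+\langle y_{j+1},r_j\rangle+2\varepsilon_j\|z_{j+1}\|\\&\le\Gamma_t(z_j)+2\varepsilon_j\|z_{j+1}\|.\end{aligned}$$

The residuals are bounded, so Lemma 5.1 applies with some $L$. The numbers $A_j=\Gamma_t(z_j)+C_L$ then satisfy

$$A_j\ge c\|z_j\|,\qquad (1-2\varepsilon_j/c)A_{j+1}\le A_j.$$

For large $j_0$, the factors $1-2\varepsilon_j/c$ with $j\ge j_0$ are positive and have a positive infinite product. Hence $\{A_j\}$ is bounded, and so is $\{z_j\}$. q.e.d.

**Theorem 5.1** *Assume (H). For every starting point, Algorithm 5.1 is well defined and every inner loop terminates. Either the algorithm stops at a solution, or $\{z^{(k)}\}$ is bounded and all its accumulation points solve (1.1).*

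**Proof.** If Step 2.3 is reached, then $H_t(z)\ne0$, since otherwise $d=0$ and Step 2.2 succeeds. The left side of (5.1) is $o(\tau)$ as $\tau\to0$, so the line search is finite.

Suppose that the $k$-th inner loop generates an infinite sequence $\{z_j\}$. By (5.3), its residual vectors have total variation at most $\|H_t(z_0)\|/\sigma$. By Proposition 5.1, $\{z_j\}$ is bounded.

The Newton direction is continuous in $z$, so $\{d_j\}$ is bounded too. Moreover, $H_t'$ is uniformly continuous on bounded sets, and $\|H_t(z_j)\|>\beta_k$ for $j\ge1$. Hence there is $\hat\tau\in(0,1]$ such that (5.1) holds at all these points for every $\tau\in(0,\hat\tau]$. The accepted steps are then at least $\rho\hat\tau$. By (5.2), $H_t(z_j)\to0$, a contradiction.

If the algorithm does not stop, then $\|H_{t_k}(z^{(k+1)})\|\le\beta_k$ for all $k$. Lemma 5.1 with $L=\max\{t_0,\beta_0\}$ gives

$$c\|z^{(k+1)}\|-C_L\le\Gamma_{t_k}(z^{(k+1)})\le2\beta_k\|z^{(k+1)}\|.$$

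Since $\beta_k\to0$, the sequence is bounded. Since $t_k\to0$ and $H_t(z)$ is continuous in $(t,z)$, every accumulation point is a zero of $H_0$. q.e.d.

## Appendix

### A The affine case

We show that a counterexample satisfying (H) must be nonlinear.

**Theorem A.1** *If $f$ is affine and satisfies (H), then the conclusions of Theorem 5.1 hold for the original Algorithm 2.1.*

**Proof.** Fix an inner loop. By (2.4), its residual norms do not increase. Since $f$ is affine, $y^+=f(x^+)$, and monotonicity gives

$$V(z+d)\le\langle x^\circ,y^\circ\rangle+\langle x^+,y^+\rangle.$$

By (2.2) and Lemma 5.2,

$$\langle x^+,y^+\rangle=\langle a,b\rangle-\|r\|^2+\langle\dot a,\dot b\rangle\le\tfrac12\|r\|^2+mt^2.$$

Hence $V(z+d)\le C$ throughout the loop, for some constant $C$. Since $V$ is linear and $0<\tau\le1$, we have $V(z+\tau d)\le\max\{V(z),C\}$. By Lemma 5.1, the inner iterates are bounded.

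Since (5.1) implies (2.4), the step sizes of an infinite inner loop would be bounded away from zero, as in the proof of Theorem 5.1. Then (2.4) would force the residual to zero, a contradiction. The last paragraph of that proof now applies unchanged. q.e.d.
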